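# Which Isolation Forests Have a Closed-Form Depth Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Isolation Forest (iForest) scores a point by the expected number of random splits needed to isolate it. In one dimension this expected depth has a closed form, on which the known analysis of its inductive bias rests. Whether such a formula exists for two or more features has remained open. We prove that it does not. For every fixed dimension $d\ge2$, the expected depth cannot be written with a bounded nesting of polynomial-size sums, polynomial-size products, and arbitrary smooth functions of boundedly many arguments. The result is unconditional, holds for typical random samples, and allows a separate formula for every relative position of the points. We also locate the obstruction. Among all rules that weight a feature by a positive analytic function of its range, only the range-proportional rule has a closed form, and we derive that formula in every dimension. Under every other rule, the derivatives of the depth function realize arbitrary products of triangular matrices.

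## 1 INTRODUCTION

iForest (Liu et al., 2008) is a standard unsupervised anomaly detector. An Isolation Tree repeatedly draws a feature and a split value at random, and points that end up in shallow leaves are reported as anomalies. As the number of trees grows, the output converges to a deterministic function of the data, the expected depth. Every preference of the detector is encoded in this function.

For one feature the function is known. Pelletier (2024) and Zheng et al. (2025) expressed it through the gaps between consecutive points, and Zheng et al. used their formula to compare the inductive bias of iForest with that of nearest neighbors. They also showed that two natural extensions fail on four points in the plane. From this they suggested that a multi-dimensional closed form may not exist, and that each relative position of the points may need its own analysis. Later work has left the question open. Jain et al. (2026) study one-dimensional trees and list the multi-dimensional gap analysis as future work. Szalai and Horváth (2026), noting that no exact solution is known for $d>1$, design a different detector that agrees with iForest on the line.

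This paper settles the question for a family of split rules that includes iForest, Robust Random Cut Forests (Guha et al., 2016), and the power laws of Guha (2026). The failure of particular formulas says nothing about other ones, so we look for a property that all closed forms share. We use the low rank of their high-order derivatives, measured as in the circuit lower bound of Limaye, Srinivasan and Tavenas (2021). The main work is to show that the random walk of an Isolation Tree violates this property on ordinary data.

The contributions are the following.

1. We prove that the expected depth of iForest has no closed form for any $d\ge2$, even within a single typical relative position of the points.
2. We prove the same for every analytic weighting of the features except the range-proportional one, for which we give a closed form in all dimensions.
3. When $d$ is part of the input, we show that exact evaluation of iForest is #P-hard, whereas a number of trees independent of the sample size and dimension gives any fixed relative accuracy.

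Section 2 fixes the setting and defines closed forms. Section 3 states the classification, and Section 4 presents the results behind the lower bound. Section 5 discusses growing dimension and finite forests, and Section 6 concludes. The Appendix contains the proofs.

## 2 PRELIMINARY

**Notations.** We write $[k]=\{1,\dots,k\}$, $e_r$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\partial_v$ for the derivative in direction $v$. For finite $S\subset\mathbb R^d$, let $\ell_j(S)$ be the range (maximum minus minimum) of feature $j$ on $S$, and let $\ell(S)=\sum_j\ell_j(S)$.

**Settings.** A dataset $D=(\mathbf x_1,\dots,\mathbf x_n)$ is a point of $\mathbb R^{nd}$, and the point to be scored is $\mathbf x=\mathbf x_1$. The dataset is *generic* if no two points agree in any coordinate. The *cell* of a generic dataset consists of all datasets with the same $d$ coordinate orders. It is an open convex set and describes one relative position of the points.

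**Weighted Isolation Trees.** Fix a real-analytic weight $\omega:(0,\infty)\to(0,\infty)$. At a node with data $S$, choose a feature $j$ of positive range with probability proportional to $\omega(\ell_j(S))$. Split at a uniform value in that range and recurse. Let $h$ be the number of splits until $\mathbf x$ is alone, and let $\bar h=\mathbb E[h]$. As in Zheng et al. (2025), trees use all of $D$ and have no height limit.

The weight $\omega\equiv1$ gives iForest. We call $\omega$ *linear* if $\omega(t)=ct$, which is the rule of Guha et al. (2016), and *nonlinear* otherwise. In particular, the weight of iForest is nonlinear. When $d=1$, all weights give the same tree.

**Closed forms.** We use a broad definition, which strengthens the negative result.

**Definition 2.1.** Let $O\subseteq\mathbb R^{nd}$ be nonempty and open. A $(0,s,\rho)$-*expression* on $O$ is a coordinate or a real constant. A $(\Delta+1,s,\rho)$-expression is obtained from $(\Delta,s,\rho)$-expressions as

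- a real linear combination of at most $s$ of them,
- a product of at most $s$ of them, or
- a $C^\infty$ function of at most $\rho$ of them, defined on an open set containing their values.

For fixed $d$ and $\omega$, the depth function *has a closed form* if there are constants $\Delta,C,\rho$ such that, for every $n\ge2$, every cell contains a nonempty open set on which $\bar h$ is a $(\Delta,n^C,\rho)$-expression.

The definition admits quotients, roots, logarithms and special functions. It also admits sorting, minima and other finite case distinctions based on comparisons, since their outcomes are constant on a smaller open set. Nearest-neighbor scores, the Local Outlier Factor, Gaussian kernel density estimates and the score of Szalai and Horváth (2026) all have closed forms in this sense.

## 3 DEPTH FUNCTION IN MULTIPLE DIMENSIONS

We first record the recursion for the expected depth and then determine when it can be solved in closed form.

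### 3.1 The random walk on a cell

The nodes containing $\mathbf x$ form a Markov chain, as observed by Zheng et al. (2025). The expected remaining depth satisfies $\bar h(\{\mathbf x\})=0$ and

$$
\bar h(S)=1+\sum_{j=1}^d\frac{\omega(\ell_j(S))}{\sum_i\omega(\ell_i(S))}\sum_{I}\frac{|I|}{\ell_j(S)}\,\bar h(S_{j,I}).\tag{1}
$$

Here $I$ runs over the gaps between consecutive values of feature $j$ in $S$, and $S_{j,I}$ is the child containing $\mathbf x$. For a cell $\mathcal C$, let $\mathcal C^*$ be the set of datasets in its closure in which no other point shares a coordinate with $\mathbf x$.

**Lemma 3.1.** The expected depth on $\mathcal C^*$ is the restriction of a real-analytic function on an open neighborhood of $\mathcal C^*$.

Derivatives of $\bar h$ on $\mathcal C^*$ always refer to this extension. By Lemma 3.1, an analytic identity that holds on a small open part of a cell can be tested on highly degenerate datasets on its boundary.

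### 3.2 Range-proportional selection

Let $\mathcal S$ be the family of sets, other than $\{\mathbf x\}$, obtained by intersecting $D$ with an axis-parallel box containing $\mathbf x$. For $S\in\mathcal S$, let $\operatorname{ex}(S)$ consist of the points other than $\mathbf x$ that minimize or maximize some feature on $S$. For generic data, $|\mathcal S|\le n^{2d}$ and $|\operatorname{ex}(S)|\le2d$.

**Theorem 3.2.** If $\omega$ is linear, then for every $d$ and every generic $D$,

$$
\bar h=\sum_{S\in\mathcal S}\ \sum_{T\subseteq\operatorname{ex}(S)}(-1)^{|T|}\,\frac{\ell(S\setminus T)}{\ell(S)}.
$$

This is a $(3,n^{2d},2)$-expression on each cell. When $d=1$, a set extending to both sides of $\mathbf x$ contributes zero, and a one-sided set contributes its outermost gap divided by its range. This recovers Theorem 3.5 of Zheng et al. (2025).

### 3.3 All other selection rules

The negative result needs only a local condition on the data distribution.

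**Assumption 3.3.** The point $\mathbf x$ is fixed, and $\mathbf x_2,\dots,\mathbf x_n$ are independent with a common density $f$. The density is bounded away from zero near $\mathbf x$, and its first marginal is bounded near $\mathbf x^{(1)}$.

The assumption holds at every point for a nondegenerate Gaussian distribution, and at every interior point for the uniform distribution on a convex body.

**Theorem 3.4 (No closed form).** For every $d\ge2$ and all positive integers $\Delta,C$, there is $\epsilon>0$ such that the following holds under Assumption 3.3, with probability tending to one as $n\to\infty$. For every nonlinear weight $\omega$, no $(\Delta,n^C,n^\epsilon)$-expression equals $\bar h$ on any nonempty open subset of the cell of $D$.

Thus a case-by-case analysis over relative positions fails in almost every case. It fails even if the formula may call arbitrary smooth functions of $n^\epsilon$ variables. Together with Theorem 3.2, this gives the classification.

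**Corollary 3.5.** The depth function has a closed form if and only if $d=1$ or $\omega$ is linear. In particular, iForest has a closed form exactly when $d=1$.

Guha (2026) showed that, up to rescaling the features, range-proportional selection is the only range-based rule whose trees are preserved by deleting a point. Corollary 3.5 singles out the same rule by a different property.

## 4 MATRIX PRODUCTS IN THE DEPTH FUNCTION

Theorem 3.4 follows from three facts. A typical sample contains a certain pattern, this pattern makes the derivatives of $\bar h$ realize arbitrary products of triangular matrices, and the derivatives of a closed form cannot do so.

### 4.1 Rich datasets

Translate the data so that $\mathbf x=0$, and fix integers $k,W\ge2$. Define

$$
\mathcal Y=\{-1,1,2,\dots,W+1\}\times\{-1,1\}^{d-2},\qquad p_r=(r,1,\dots,1),\qquad Y=\{-1,1\}^{d-1}\setminus\{p_1\}.
$$

A *labeling* gives each point other than $\mathbf x$ a label $(l_2,\dots,l_d)\in\mathcal Y$, where $l_j$ is a nondecreasing function of the $j$-th coordinate and has the same sign as that coordinate.

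Put $N=kW^3+2$, $r_1=1$ and $r_N=W$. Divide $\{2,\dots,N-1\}$ into consecutive *blocks* $J_1,\dots,J_k$ of length $W^3$. Divide each block into $W$ consecutive *sub-blocks* of length $W^2$, and set $r_i=r$ on the $r$-th sub-block.

**Definition 4.1.** A generic dataset is $(k,W)$-*rich* if, for some labeling, its points sorted by the first feature form consecutive segments

$$
\Sigma_-,\ \mathbf x,\ \Sigma_0,\ R_1,\ \Sigma_1,\ \dots,\ R_N,\ \Sigma_N
$$

with two properties. Every label occurs in every segment $\Sigma$. The labels of $R_i$ are, in order, the elements of $Y$ (in a fixed order), then $p_{r_i+1}$, then $p_{r_i}$.

**Lemma 4.2.** Fix $d\ge2$ and $k$, and let $\theta=1/(2^{d-1}+6)$. Under Assumption 3.3, $D$ is $(k,\lfloor n^\theta\rfloor)$-rich with probability tending to one.

Richness is common because only the segments $R_i$ are prescribed exactly, and they have bounded length.

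### 4.2 Derivatives of the depth function

**Theorem 4.3 (Universality).** Let $d\ge2$, let $\omega$ be nonlinear, and let $\mathcal C$ be the cell of a $(k,W)$-rich dataset. For each $t\in[k]$, let $(X_{t,\mu})_\mu$ be any finite family of lower-triangular $W\times W$ real matrices. Then there are directions $v_0,v_{t,\mu},v_{k+1}\in\mathbb R^{nd}$ and a sequence of datasets in $\mathcal C^*$ along which, for all $\mu_1,\dots,\mu_k$,

$$
\partial_{v_{k+1}}\partial_{v_{k,\mu_k}}\cdots\partial_{v_{1,\mu_1}}\partial_{v_0}\bar h\ \longrightarrow\ e_W^\top X_{k,\mu_k}\cdots X_{1,\mu_1}e_1 .\tag{2}
$$

To prove Theorem 4.3, we collapse the sample onto a grid with columns at $a_1<\dots<a_N$. The expected depths then propagate from column to column through commuting matrices. Moving one point off column $i$ inserts a rank-one matrix with coefficient

$$
\frac{a_{i-1}}{\omega(a_{i-1})}-\frac{a_i}{\omega(a_i)}.
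$$

This coefficient vanishes identically exactly when $\omega$ is linear. For every other weight, the insertions within one block span all lower-triangular matrices.

### 4.3 Derivatives of a closed form

The *relative rank* $\operatorname{rr}$ of a matrix is its rank divided by the geometric mean of its numbers of rows and columns. Take an integer $B$, numbers $c_1,\dots,c_k\in\{\lfloor\sqrt2B\rfloor,-B\}$, and directions $v_0,v_{t,\mu},v_{k+1}$ with $\mu\in\{0,1\}^{|c_t|}$. For a smooth function $F$, arrange its mixed derivatives as in (2) into a matrix $\mathcal D F$. The rows are indexed by $(\mu_t)_{c_t>0}$ and the columns by $(\mu_t)_{c_t<0}$.

**Lemma 4.4.** For all positive integers $\Delta,\gamma$ there is $k\ge2$ with the following property. If $B\ge5k^2$ and $F$ is a $(\Delta,s,\rho)$-expression on $O$, then on some nonempty open subset of $O$,

$$
\operatorname{rr}(\mathcal DF)\le\Lambda^{3\Delta}2^{-\gamma B},\qquad \Lambda=\max\{s,((k+2)\rho)^{k+2}\}.
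$$

The measure, the unbalanced index sizes and the induction behind Lemma 4.4 are due to Limaye et al. (2021), who build on Nisan and Wigderson (1997). The hard matrix in Appendix C is a version of their word polynomial. We include a full proof because we need smooth functions in place of arithmetic gates. Andrews and Forbes (2022) observed that this lower bound survives limits, and Ferman (2026) uses results of Limaye et al. for circuits with case distinctions.

## 5 DISCUSSIONS

**Growing dimension.** Recursion (1) computes $\bar h$ with $n^{O(d)}$ operations. Zheng et al. (2025) regarded the exponential size of this state space as a further obstacle. It cannot be bypassed by a polynomial-time algorithm unless all #P problems have one.

**Proposition 5.1.** When $d$ is part of the input, computing the expected depth of iForest exactly on rational data (ties allowed) is #P-hard.

**Finite forests.** Sampling trees avoids both obstacles.

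**Proposition 5.2.** Let $\omega\equiv1$, and suppose that no other point shares a coordinate with $\mathbf x$. For the depths $h_1,\dots,h_M$ in independent trees and every $\varepsilon>0$,

$$
\Pr\Big[\Big|\frac1M\sum_{m=1}^Mh_m-\bar h\Big|\ge\varepsilon\bar h\Big]\le2\exp\Big(-\frac{M\varepsilon^2}{4+2\varepsilon}\Big).
$$

For additive errors up to $\bar h$, this replaces the factor $n^2$ in Proposition 3.1 of Zheng et al. (2025) by $O(\bar h^2)$. The number of trees needed for a given relative error depends on neither $n$ nor $d$.

**Scope.** Theorem 3.4 concerns exact equality for fully grown trees. It does not exclude approximate or asymptotic formulas, and we do not treat height limits. The size bound is superpolynomial, and we do not claim an exponential one.

## 6 CONCLUSIONS

We classified the analytically weighted Isolation Trees whose expected depth has a closed form. With two or more features, range-proportional selection has one, while iForest and all the other rules have none, even on typical data. An exact analysis of multi-dimensional inductive bias can therefore start from Theorem 3.2 for random cut forests. For iForest on general data, it has to work with the recursion, with bounds, or with limits.

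## References

- Andrews, R. and Forbes, M. A. (2022). Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals. *STOC*.
- Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Edelman, P. H. and Jamison, R. E. (1985). The theory of convex geometries. *Geometriae Dedicata*, 19.
- Ferman, A. (2026). The complete extended Euclidean scheme is not in piecewise arithmetic $\mathrm{AC}^0$. arXiv:2608.01987.
- Guha, S. (2026). Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548.
- Guha, S., Mishra, N., Roy, G., and Schrijvers, O. (2016). Robust random cut forest based anomaly detection on streams. *ICML*.
- Jain, S., Seth, A., and Tomar, Y. (2026). Corrected mean depths and pairwise score fluctuations in isolation trees. arXiv:2611.41656.
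- Limaye, N., Srinivasan, S., and Tavenas, S. (2021). Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*.
- Liu, F. T., Ting, K. M., and Zhou, Z.-H. (2008). Isolation forest. *ICDM*.
- Nisan, N. and Wigderson, A. (1997). Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6.
- Pelletier, B. (2024). On the statistical properties of the isolation forest anomaly detection method. *Electronic Journal of Statistics*, 18(2):4322–4381.
- Szalai, M. D. and Horváth, G. (2026). RIFT: Relative isolation from trees for anomaly detection. arXiv:2610.12244.
- Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3).
- Zheng, Q.-C., Zhang, S.-Q., Lyu, S.-H., Jiang, Y., and Zhou, Z.-H. (2025). Theoretical investigation on inductive bias of Isolation Forest. arXiv:2505.12825.

## A Proofs of Lemma 3.1 and Theorem 3.2

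### A.1 Proof of Lemma 3.1

Regard nodes as sets of indices. On the closure of $\mathcal C$, each range and each gap length in (1) is a fixed linear form, and the child $S_{j,I}$ is a fixed set. By induction on $|S|$, recursion (1) defines an analytic function on the open set where the forms $\ell_j(S)$ are positive for all $j$ and all $S\supsetneq\{\mathbf x\}$.

This open set contains $\mathcal C^*$. On $\mathcal C^*$ the recursion still gives the expected depth, because gaps of length zero receive probability zero. $\square$

### A.2 Proof of Theorem 3.2

We begin with a Möbius inversion of the kind familiar from convex geometries (Edelman and Jamison, 1985). Define $m$ on $\mathcal S$ recursively by

$$
\sum_{S\in\mathcal S,\ S\subseteq R}m(S)=\ell(R)\qquad(R\in\mathcal S).\tag{3}
$$

Identity (3) also holds for $R=\{\mathbf x\}$.

Let $R\in\mathcal S$ and $T\subseteq\operatorname{ex}(R)$. By genericity, $R\setminus T$ is obtained by moving some faces of the bounding box of $R$ slightly inward. It therefore belongs to $\mathcal S$ or equals $\{\mathbf x\}$. By (3),

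$$
\sum_{T\subseteq\operatorname{ex}(R)}(-1)^{|T|}\ell(R\setminus T)=\sum_{S\subseteq R}m(S)\sum_{T\subseteq\operatorname{ex}(R)\setminus S}(-1)^{|T|}=m(R).
$$

Indeed, the inner sum vanishes unless $S\supseteq\operatorname{ex}(R)$. In that case $S$ and $R$ have the same bounding box, so $S=R$.

Now put $H(R)=\sum_{S\in\mathcal S,\,S\subseteq R}m(S)/\ell(S)$, and let $R'$ be the random child of $R$ containing $\mathbf x$. Under a linear weight, a given $S\subseteq R$ fails to lie in $R'$ with probability $\ell(S)/\ell(R)$. Hence

$$
H(R)-\mathbb E[H(R')]=\sum_{S\subseteq R}\frac{m(S)}{\ell(R)}=1.
$$

Since $H(\{\mathbf x\})=0$, the function $H$ solves (1), and $\bar h=H(D)$. $\square$

## B Proofs in Section 4

### B.1 Proof of Lemma 4.2

The sample is almost surely generic. Let $W=\lfloor n^\theta\rfloor$. Choose $\eta>0$ such that $f$ is bounded away from zero on $[-\eta,\eta]^d$ and its first marginal is bounded on $[-\eta,\eta]$. Label each coordinate by its sign, except that a positive second coordinate $y$ receives the label $\min\{\lceil(W+1)y/\eta\rceil,W+1\}$.

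Condition on all first coordinates. With probability tending to one, $\Omega(n)$ of them lie in each of $(-\eta,0)$ and $(0,\eta)$. The labels of these points are conditionally independent, and each label has probability $\Omega(1/W)$.

For richness it suffices that $O(NW)$ prescribed words occur in a prescribed order on the appropriate sides of $\mathbf x$. These are the words $R_i$ and the single labels required in the segments $\Sigma$. All other points are absorbed into those segments. Each word has length at most $\nu=2^{d-1}+1$.

Reserve a stretch of $\Omega(n/(NW))$ consecutive points for each word, and divide it into disjoint trials of length $\nu$. A trial begins with the required word with probability $\Omega(W^{-\nu})$. Since $N=O(W^3)$ and $\theta=1/(\nu+5)$, the probability that some word is missing is at most

$$
O(W^4)\exp\big(-\Omega(nW^{-\nu-4})\big)\le O(n^{4\theta})\exp\big(-\Omega(n^\theta)\big)\to0.\qquad\square
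$$

### B.2 Proof of Theorem 4.3

Write $\sigma(a)=a/\omega(a)$. This function is not constant, because $\omega$ is nonlinear. We will choose parameters $0<a_1<\dots<a_N$ and $0<b_1<\dots<b_{W+1}$ in Step 5. Put $\sigma_i=\sigma(a_i)$.

**Step 1: collapsing the sample.** For $0<\delta<a_1$, define a dataset $D_\delta$ with $\mathbf x=0$ as follows.

- The first coordinate is $-\delta$ on $\Sigma_-$, is $\delta$ on $\Sigma_0$, and is $a_i$ on $R_i\cup\Sigma_i$.
- The other coordinates equal the label, except that a positive label $l_2$ is replaced by $b_{l_2}$.

All orders are weakly preserved, so $D_\delta\in\mathcal C^*$.

Let $w_i'$ be the direction that decreases the first coordinate of all points of $R_i$ at unit speed. Let $w_i''$ do the same for all but the last point of $R_i$, and put $w_i=w_i'-w_i''$. For each $i$, select one of $w_i',w_i''$ and move by a small amount $z_i\ge0$. The dataset remains in $\mathcal C^*$, so derivatives in the variables $z_i$ can be computed from actual expected depths. Derivatives in the directions $w_i$ then follow by multilinearity.

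Call a node *terminal* if it has no point with first coordinate greater than $\delta$. The expected depths of terminal nodes lie in $[0,n]$ and depend only on $b$ and $\delta$. Choose a sequence $\delta\to0$ along which they all converge.

At the other nodes all ranges stay bounded away from zero, so the transition probabilities are analytic in $(\delta,z)$ near $(0,0)$. Thus $\bar h$ is an affine function of the terminal values, with coefficients analytic in $(\delta,z)$. Its $z$-derivatives converge to those of the *limit recursion*, in which $\delta=0$ and the terminal values are replaced by their limits. In that recursion, splits in $(-\delta,\delta)$ at nonterminal nodes have probability zero. We work with it from now on.

**Step 2: the recursion in matrix form.** A *box* is a product $\beta=I_2\times\dots\times I_d\subseteq\mathcal Y$, where each $I_j$ is nonempty and $I_j\cup\{0\}$ is an interval of integers. For $a>0$, consider the node consisting of $\mathbf x$ and all points with label in $\beta$ and first coordinate at most $a$. Let $g(a)$ be the vector of the expected depths of these nodes, indexed by $\beta$. Put

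$$
g_i=g(a_i),\qquad g_0=g(0+),\qquad G(a)=\int_0^ag(s)\,ds .
$$

The vector $g_0$ consists of terminal values. The depth of the whole dataset is the entry of $g_N$ at the box $\mathcal Y$.

Since $\Sigma_-$ carries every label, the ranges $\ell_j(\beta)$ and the gaps of features $j\ge2$ in such a node depend only on $\beta$. Let $\lambda(\beta)=\sum_{j\ge2}\omega(\ell_j(\beta))$. If a split in the gap $I$ of feature $j\ge2$ turns $\beta$ into a box $\beta'$, put $Q_{\beta\beta'}=\omega(\ell_j(\beta))|I|/\ell_j(\beta)$. All other entries of $Q$ are zero. A split that empties a factor of $\beta$ isolates $\mathbf x$. Define $\mathcal L=\operatorname{diag}(\lambda)-Q$.

Suppose the node has a point with first coordinate exactly $a$. Then (1) reads

$$
g(a)_\beta=1+\frac{\omega(a)G(a)_\beta/a+(Qg(a))_\beta}{\omega(a)+\lambda(\beta)},
$$

which is entry $\beta$ of the equation

$$
(aI+\sigma(a)\mathcal L)\,g(a)=G(a)+a\mathbf 1+\sigma(a)\lambda.\tag{4}
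$$

At $a=a_i$, all entries of (4) hold, because $\Sigma_i$ carries every label. Define

$$
U_i=a_iI+\sigma_i\mathcal L\quad(i\ge1),\qquad V_i=a_iI+\sigma_{i-1}\mathcal L,\quad K_i=U_i^{-1}V_i\quad(i\ge2).
$$

These matrices commute. Their diagonals are positive, and their $(\beta,\beta')$ entries vanish unless $\beta'\subseteq\beta$. In particular they are invertible.

**Step 3: moving points off one column.** Let $Z$ be the set of labels of the points moved to $a_i-z_i$, and let $\Pi_Z$ be the diagonal projection onto the boxes meeting $Z$. Put $g^Z=g(a_i-z_i)$ for $z_i>0$. With $a_0=0$,

$$
G(a_i)=G(a_{i-1})+(a_i-a_{i-1})g_{i-1}+z_i(g^Z-g_{i-1}).\tag{5}
$$

On boxes avoiding $Z$, the vector $g^Z$ agrees with $g_{i-1}$. On the other boxes, it satisfies (4) at $a=a_i-z_i$.

For $i\ge2$, equation (4) expresses $G(a_{i-1})$ as $U_{i-1}g_{i-1}$ plus a constant. Hence $g_i$ is an affine function of $g_{i-1}$ whose coefficients involve no displacement other than $z_i$. Its linear part at $z_i=0$ is

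$$
U_i^{-1}\big(U_{i-1}+(a_i-a_{i-1})I\big)=K_i.
$$

For any $i\ge1$, let $y$ be the limit of $g^Z-g_{i-1}$ as $z_i\to0$. If $\beta$ avoids $Z$, so do its sub-boxes, and therefore $(U_iy)_\beta=0$. If $\beta$ meets $Z$, then (4) gives $(U_iy)_\beta=(U_i(g_i-g_{i-1}))_\beta$, with $g_i$ evaluated at $z_i=0$. So $U_iy=\Pi_ZU_i(g_i-g_{i-1})$, and (4) and (5) yield

$$
\frac{\partial g_i}{\partial z_i}\Big|_{z_i=0}=U_i^{-1}y=U_i^{-2}\,\Pi_Z\,U_i(g_i-g_{i-1}).\tag{6}
$$

For $i\ge2$, the right side is affine in $g_{i-1}$, with linear part

$$
U_i^{-2}\Pi_Z(V_i-U_i)=(\sigma_{i-1}-\sigma_i)\,U_i^{-2}\Pi_Z\mathcal L.\tag{7}
$$

Let $\beta_r=\{p_1,\dots,p_r\}$, and write $e_r$ for its basis vector. Every factor of a box contains $-1$ or $1$, so the boxes avoiding $Y$ are exactly the $\beta_r$. The label set moved by $w_i'$ is thus avoided by $\beta_1,\dots,\beta_{r_i-1}$, and the one moved by $w_i''$ is avoided by $\beta_1,\dots,\beta_{r_i}$. For the direction $w_i$, formulas (6) and (7) therefore hold with $\Pi_Z$ replaced by $e_{r_i}e_{r_i}^\top$.

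**Step 4: the mixed derivative.** Choose $i_t\in J_t$ for each $t$, and differentiate the depth in the directions $w_1,w_{i_1},\dots,w_{i_k},w_N$. The vector $g_N$ is obtained from $g_1$ by composing the affine maps of Step 3. Differentiating in $w_1$ removes their constant parts. By (6), it replaces $g_1$ by $\kappa U_1^{-2}e_1$, where

$$
\kappa=e_1^\top U_1(g_1-g_0)=\sigma_1\big[\omega(a_1)-\lambda(\beta_1)\big((g_0)_{\beta_1}-1\big)\big].\tag{8}
$$

Here we used (4) and $G(a_1)=a_1g_0$.

By (7), the last column contributes the row vector $\kappa'e_W^\top\mathcal L$, where

$$
\kappa'=(\sigma_{N-1}-\sigma_N)\,(U_N^{-2})_{\mathcal Y,\beta_W}.
$$

The matrix entry here is positive. Indeed, $U_N$ is a positive diagonal matrix minus the nonnegative nilpotent matrix $\sigma_NQ$, and $\beta_W$ can be reached from $\mathcal Y$ by splits.

All sub-boxes of $\beta_W$ lie in the chain $\beta_1,\dots,\beta_W$. Because of the factor $e_W^\top$, we may restrict all remaining matrices to this chain. We keep the names $U_i,V_i,K_i$. The restriction $L$ of $\mathcal L$ is lower triangular, with

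$$
L_{jj}=\lambda_j:=\omega(b_j)+(d-2)\omega(1),\qquad L_{jm}=-\frac{\omega(b_j)(b_{m+1}-b_m)}{b_j}\quad(m<j).
$$

The mixed derivative therefore equals

$$
(\kappa'e_W^\top L)\ M_{i_k}\cdots M_{i_1}\ (\kappa U_1^{-2}e_1),\tag{9}
$$

where, for $i\in J_t$,

$$
M_i=(\sigma_{i-1}-\sigma_i)\Big(\prod_{m\in J_t,\,m>i}K_m\Big)U_i^{-2}\,e_{r_i}e_{r_i}^\top\,L\,\Big(\prod_{m\in J_t,\,m<i}K_m\Big).
$$

**Step 5: choosing the parameters.** We use the following lemma, proved in Appendix B.3.

**Lemma B.1.** There are $a$ and $b$ such that $\sigma_{i-1}\ne\sigma_i$ for all $i\ge2$ and, for every $t$, the matrices $M_i$ with $i\in J_t$ span all lower-triangular $W\times W$ matrices.

For these parameters, $\kappa'\ne0$. We can also ensure that $\kappa\ne0$.

If $\omega$ is not constant, an arbitrarily small change of $a_1$ makes (8) nonzero. It does not affect $g_0$, and it preserves the open conditions of Lemma B.1.

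If $\omega$ is constant, normalize it to $1$. In the terminal node of $\beta_1$, the other points occupy two locations, with first coordinates $\pm\delta$ and identical other coordinates. A split on the first feature leaves exactly one more split to make, and any other split isolates $\mathbf x$. Hence $(g_0)_{\beta_1}=1+1/d$ and $\kappa=\sigma_1/d\ne0$.

The column vector in (9) has a nonzero first entry, so it equals $Te_1$ for an invertible lower-triangular $T$. The row vector has a nonzero last entry, so it equals $e_W^\top T'$ for an invertible lower-triangular $T'$.

Take $v_0=w_1$ and $v_{k+1}=w_N$. Take $v_{t,\mu}=\sum_{i\in J_t}\alpha_iw_i$, with coefficients chosen so that $\sum_i\alpha_iM_i$ equals $X_{1,\mu}T^{-1}$ if $t=1$, equals $T'^{-1}X_{k,\mu}$ if $t=k$, and equals $X_{t,\mu}$ otherwise. Multilinearity and (9) give (2). $\square$

### B.3 Proof of Lemma B.1

The matrix $L$ has a single eigenvalue when $\omega$ is constant and generically distinct eigenvalues otherwise. We treat the two cases separately.

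**Constant weight.** Let $\omega\equiv1$, $a_i=2^i$ and $b_j=j$. Then $\sigma_i=2^i$ and $U_i=2^i(I+L)$, and every $K_i$ equals

$$
K=(I+L)^{-1}(I+L/2).
$$

The matrix $L$ has constant diagonal $d-1$ and nonzero entries on its first subdiagonal. The function $(1+\tau/2)/(1+\tau)$ has nonzero value and nonzero derivative at $\tau=d-1$. Hence $K$ is a nonzero multiple of $I+E$, where $E$ is strictly lower triangular and all $E_{j+1,j}\ne0$.

On lower-triangular matrices, define

$$
\Gamma(X)=K^{-1}XK-X=(I+E)^{-1}(XE-EX).
$$

If $X$ is supported on subdiagonals of order at least $m$, then $\Gamma(X)$ is supported on those of order at least $m+1$, and

$$
\Gamma(X)_{j+m+1,j}=X_{j+m+1,j+1}E_{j+1,j}-E_{j+m+1,j+m}X_{j+m,j}.
$$

These entries can be given arbitrary values by solving successively for the entries $X_{j+m+1,j+1}$. By induction, the image of the diagonal matrices under $\Gamma^m$ realizes every possible $m$-th subdiagonal, with zeros above it. These images together span all lower-triangular matrices. Also $\Gamma^W=0$.

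Number the positions in a block by $i=0,1,\dots$. Up to nonzero scalars, and up to invertible lower-triangular left and right factors common to the block, the matrix at position $i$ is

$$
K^{-i}e_re_r^\top K^i=(\mathrm{id}+\Gamma)^i(e_re_r^\top),
$$

where $r$ is the number of its sub-block. Since $\Gamma^W=0$, any $W$ consecutive powers of $\mathrm{id}+\Gamma$ span all polynomials in $\Gamma$. The span of the block thus contains every $\Gamma^m(e_re_r^\top)$, which proves this case.

**Nonconstant weight.** We repeatedly use the fact that finitely many analytic functions on a connected open set, none identically zero, are simultaneously nonzero somewhere.

*Choice of $a$.* Consider the scalar polynomials $U_i(\tau)=a_i+\sigma_i\tau$ and $V_i(\tau)=a_i+\sigma_{i-1}\tau$. Choose $a$ so that the zero of each $V_i$ differs from the zeros of all $U_m$ and of all other $V_m$. Each of these conditions can be met. For $U_i$, the condition is $\sigma_{i-1}\ne\sigma_i$, and $\sigma$ is not constant. For $U_m$ with $m\ne i$ and for $V_m$ with $m<i$, the zero of $V_i$ varies with $a_i$ while the other zero does not.

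*A matrix of full rank.* Fix the $r$-th sub-block of some block, and renumber its indices as $1,\dots,W^2$. Define the rational functions

$$
P_i=\prod_{m<i}\frac{V_m}{U_m},\qquad A_i=\frac1{U_iV_iP_i}.
$$

Up to nonzero scalars, and up to left and right factors that are invertible polynomials in $L$ common to the sub-block, $M_i$ equals

$$
\widetilde M_i=A_i(L)\,e_re_r^\top\,P_i(L).
$$

Let $\Xi(\tau_1,\dots,\tau_W)$ be the matrix with rows $i\in[W^2]$, columns $(p,q)$ with $q\le r\le p$, and entries $A_i(\tau_p)P_i(\tau_q)$. We claim that $\Xi$ has full column rank at some point $\tau$.

The functions $A_i$ are linearly independent, because $A_i$ has a pole at the zero of $V_i$ and no earlier $A_m$ does. Divide the rows into $W$ consecutive groups of $W$ rows. Choose $\tau_r,\dots,\tau_W$ away from the zeros of all $U_m$ and $V_m$, such that $[A_i(\tau_p)]_{i,\,p\ge r}$ has full column rank within every group. Generic values have this property, by linear independence. For $q<r$, let $\tau_q$ be the zero of $V_{qW}$, so that $P_i(\tau_q)\ne0$ exactly when $i\le qW$.

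Take a vector in the kernel of $\Xi$. The rows of group $r$ involve only the columns with $q=r$, and they force those coordinates to vanish. The rows of group $r-1$ then force the coordinates with $q=r-1$ to vanish, and so on down to $q=1$. This proves the claim.

*Choice of $b$.* By the claim, some maximal minor of $\Xi$ is a nonzero rational function of $\tau$. It has no poles when all $\tau_j$ are positive. Since $\omega$ is not constant, the image of $b\mapsto(\lambda_1,\dots,\lambda_W)$ has nonempty interior. We can therefore choose $b$ such that:

1. $\Xi(\lambda_1,\dots,\lambda_W)$ has full column rank for every sub-block;
2. the $\lambda_j$ are distinct;
3. $b_{j+1}\omega(b_j)\ne b_j\omega(b_q)$ whenever $q<j\le W$.

*Spanning.* Let $E_1,\dots,E_W$ be the spectral projections of $L$. By triangularity, $E_pe_r=0$ for $p<r$ and $e_r^\top E_q=0$ for $q>r$. Hence

$$
\widetilde M_i=\sum_{q\le r\le p}A_i(\lambda_p)P_i(\lambda_q)\,E_pe_re_r^\top E_q .
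$$

By condition 1, each $E_pe_re_r^\top E_q$ is a linear combination of the $\widetilde M_i$. Multiplication by invertible polynomials in $L$ only rescales these matrices, so they also lie in the span of the $M_i$. Summing over $p$ shows that this span contains $e_re_r^\top E_q$ for every $q\le r$.

It remains to check that $e_r^\top E_q\ne0$. Let $\phi$ be the right eigenvector for $\lambda_q$, with $\phi_q=1$ and $\phi_j=0$ for $j<q$. Put $s_j=\sum_{m<j}(b_{m+1}-b_m)\phi_m$, so that $s_{q+1}\ne0$. For $j>q$, the eigenvalue equation gives

$$
\phi_j=\frac{\omega(b_j)\,s_j}{b_j(\omega(b_j)-\omega(b_q))},\qquad s_{j+1}=\frac{b_{j+1}\omega(b_j)-b_j\omega(b_q)}{b_j(\omega(b_j)-\omega(b_q))}\,s_j .
$$

Condition 3 implies $\phi_r\ne0$, and thus $e_r^\top E_q\ne0$.

The vectors $e_r^\top E_q$ with $q\le r$ are therefore $r$ left eigenvectors with distinct eigenvalues, all supported on the first $r$ coordinates. They span all row vectors with that support. So the $r$-th sub-block produces every lower-triangular matrix supported on row $r$. Taking $r=1,\dots,W$ proves the lemma. $\square$

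### B.4 Proof of Lemma 4.4

Shrink $O$ so that every factor of every product in $F$ is identically zero or has a constant nonzero sign. Each product is then $0$ or of the form $\pm\exp(\sum_i\log|F_i|)$. We may thus assume that $F$ has depth $3\Delta$ and uses only linear combinations and smooth functions.

Define

$$
m_0=2,\qquad m_{i+1}=m_i(4\gamma m_i+2),\qquad k=m_{3\Delta}.
$$

Put $c_0=c_{k+1}=0$. For nonempty $I\subseteq\{0,\dots,k+1\}$, define $\mathcal D_I$ like $\mathcal D$, but differentiating only in the directions with index in $I$. The shape of this matrix gives

$$
\operatorname{rr}(\mathcal D_IF)\le2^{-|\sum_{t\in I}c_t|/2}\le1 .
$$

Suppose $I$ has $p$ indices with $c_t>0$ and $q$ with $c_t<0$, where $m=p+q\ge1$. Since $|2p^2-q^2|\ge1$, we have $|p\sqrt2-q|\ge1/(\sqrt2m)$. Using $B\ge5k^2$, we get

$$
\Big|\sum_{t\in I}c_t\Big|\ge\frac B{\sqrt2m}-m\ge\frac B{2m}.
$$

Every smooth function $F$ therefore satisfies

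$$
\operatorname{rr}(\mathcal D_IF)\le2^{-B/(4|I|)}\qquad\text{if }I\not\subseteq\{0,k+1\}.\tag{10}
$$

We show by induction on $i$ that an expression $F$ of depth $i$ satisfies $\operatorname{rr}(\mathcal D_IF)\le\Lambda^i2^{-\gamma B}$ whenever $|I|\ge m_i$. For $i=0$, these derivatives vanish. For a linear combination, the claim follows from subadditivity of rank.

Now let $F$ be a smooth function of at most $\rho$ expressions $F_j$ of depth $i$, and let $|I|\ge m_{i+1}$. By the chain rule, $\mathcal D_IF$ is a sum over the partitions $I=I_1\cup\dots\cup I_u$ and the choices of an argument for each part. There are at most $((k+2)\rho)^{k+2}\le\Lambda$ terms. Up to permuting rows and columns, each term is a scalar multiple of

$$
\mathcal D_{I_1}F_{j_1}\otimes\dots\otimes\mathcal D_{I_u}F_{j_u}.
$$

Relative rank is multiplicative under tensor products. If some part has size at least $m_i$, the induction hypothesis bounds the relative rank of the term by $\Lambda^i2^{-\gamma B}$.

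Otherwise there are more than $4\gamma m_i+2$ parts, and at most two of them lie inside $\{0,k+1\}$. By (10), the relative rank of the term is at most $(2^{-B/(4m_i)})^{4\gamma m_i}=2^{-\gamma B}$.

Summing over the terms completes the induction. The case $i=3\Delta$ and $I=\{0,\dots,k+1\}$ is the lemma. $\square$

## C Proof of Theorem 3.4

We may assume $C\ge2$. Take $\theta$ from Lemma 4.2, and choose an integer $\gamma$ with

$$
(\gamma-3/2)\,\theta/3>3\Delta C .
$$

Take $k$ from Lemma 4.4, and set $\epsilon=1/(k+2)$. For $s=n^C$, $\rho=n^\epsilon$ and large $n$, we have $\Lambda=n^C$.

Let $W=\lfloor n^\theta\rfloor$, and let $B$ be the largest integer with $k2^{3B}+2\le W$. Then $2^B=\Theta(n^{\theta/3})$, and $B\ge5k^2$ for large $n$. By Lemma 4.2, it suffices to prove the claim for the cell $\mathcal C$ of a $(k,W)$-rich dataset.

**A matrix product of high rank.** Define $c_t=-B$ if $c_1+\dots+c_{t-1}\ge B$, and $c_t=\lfloor\sqrt2B\rfloor$ otherwise. All partial sums lie in $[0,3B)$.

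Consider a machine that starts with an empty stack and reads strings $\mu_t\in\{0,1\}^{|c_t|}$ for $t=1,\dots,k$. If $c_t>0$, it pushes $\mu_t$. If $c_t<0$, it pops $B$ bits and rejects unless they form $\mu_t$. It accepts if it never rejects.

Let $H$ be its acceptance matrix, with rows indexed by $(\mu_t)_{c_t>0}$ and columns by $(\mu_t)_{c_t<0}$. Each row contains exactly one $1$. Each column contains a $1$, because distinct popped bits come from distinct pushed positions. So $H$ has full column rank, and

$$
\operatorname{rr}(H)=2^{-(c_1+\dots+c_k)/2}\ge2^{-3B/2}.
$$

Number the states of the machine, which are pairs of a time and a stack content, in increasing order of time. Give the initial state the number $1$, and merge all accepting states into the number $W$. This is possible because $k2^{3B}+2\le W$. Let $X_{t,\mu}$ have entry $1$ at $(p,q)$ if reading $\mu$ at time $t$ takes state $q$ to state $p$, and entry $0$ otherwise. These matrices are lower triangular, and the entries of $H$ are

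$$
e_W^\top X_{k,\mu_k}\cdots X_{1,\mu_1}e_1.
$$

By Theorem 4.3, there are directions for which $\mathcal D\bar h\to H$ along a sequence in $\mathcal C^*$.

**The contradiction.** Suppose that $\bar h$ is a $(\Delta,n^C,n^\epsilon)$-expression on a nonempty open subset of $\mathcal C$. Lemma 4.4 gives

$$
\operatorname{rr}(\mathcal D\bar h)\le n^{3\Delta C}2^{-\gamma B}
$$

on a smaller open set. This says that all minors of a certain size vanish there. By Lemma 3.1 these minors are analytic, so they vanish on the connected set $\mathcal C$. By continuity they vanish on $\mathcal C^*$, and hence also for the limit $H$. Therefore

$$
2^{(\gamma-3/2)B}\le n^{3\Delta C}.
$$

The left side is $\Theta(n^{(\gamma-3/2)\theta/3})$, so this is false for all large $n$. Neither the threshold on $n$ nor the event of richness depends on $\omega$. $\square$

## D Proofs in Section 5

### D.1 Proof of Proposition 5.1

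Counting the vertex covers of a graph, equivalently the satisfying assignments of a monotone 2-CNF, is #P-complete (Valiant, 1979). Given a graph with $m$ vertices, use one feature per vertex and one extra feature $*$, so that $d=m+1$. Put $q=d!+1$, and define $R>1$ by $(1-1/R)/d=1/q$.

Let $\mathbf x=0$. All other points have coordinates in $\{1,R\}$. They are:

- the all-ones point;
- for each vertex, the point with value $R$ exactly at that vertex;
- for each edge, the point with value $R$ exactly at its two endpoints and at $*$.

This dataset has polynomial bit size.

Call a feature *high* if some point in the current node has value $R$ there. A split in $(1,R)$ on a given high feature has probability $1/q$ and removes exactly those points. Every other split isolates $\mathbf x$. A vertex feature is high until it is first used. The feature $*$ is high exactly when it is unused and the vertices used so far do not form a cover.

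Let $u_i$ be the number of $i$-element vertex sets that are not covers, and let $(m)_k$ be the falling factorial. Then $\Pr[h>k]=N_kq^{-k}$, where

$$
N_k=(m)_k+\sum_{i=0}^{k-1}i!\,u_i\,(m-i)_{k-1-i}\qquad(0\le k\le d).
$$

The integer $N_k$ counts certain sequences of distinct features, so $N_k<q$. Thus the $N_k$ are the base-$q$ digits of $\bar h=\sum_{k=0}^dN_kq^{-k}$. The displayed system is triangular and determines $u_0,\dots,u_m$. The number of vertex covers is $2^m-\sum_iu_i$. $\square$

### D.2 Proof of Proposition 5.2

Let $\{\mathbf x\}\subsetneq S\subseteq S'\subseteq D$. All $d$ features have positive range in both sets, so we may couple the two walks to use the same feature. Draw the split value for $S'$. If it falls in the range of $S$, use it for $S$ too. Otherwise it removes no point of $S$ from $S'$, and we draw a fresh value for $S$.

Both walks have the correct law, and they remain nested. Hence the expected remaining depth at any node is at most $\bar h$. By the Markov property at time $\lfloor t\rfloor$,

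$$
\mathbb E[(h-t)_+]\le\bar h\,\Pr[h>t]\qquad(t\ge0).
$$

This is the "new better than used in expectation" property of reliability theory (Barlow and Proschan, 1975). For integers $q\ge2$, it gives

$$
\mathbb E[h^q]=q(q-1)\int_0^\infty t^{q-2}\,\mathbb E[(h-t)_+]\,dt\le q\,\bar h\,\mathbb E[h^{q-1}],
$$

so $\mathbb E[h^q]\le q!\,\bar h^q$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10 and Corollary 2.11). If independent variables $X_m$ satisfy $\sum_m\mathbb E|X_m|^q\le\frac{q!}2vc^{q-2}$ for all integers $q\ge2$, then

$$
\Pr\Big[\Big|\sum_m(X_m-\mathbb EX_m)\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2(v+ct)}\Big).
$$

Taking $v=2M\bar h^2$, $c=\bar h$ and $t=M\varepsilon\bar h$ proves the proposition. $\square$
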